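\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gr}{\mathscr{G}}
\newcommand{\Tg}{\mathscr{T}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{On the mixed forward--backward error of the\\ Moore--Penrose inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

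\begin{abstract}
The mixed forward--backward error of an approximate Moore--Penrose inverse $X$ of a matrix $A$ is the distance $\eta$ from $(A,X)$ to the nearest exact pair $(B,B^{\dagger})$. We study this distance in the Frobenius norm, for matrices of arbitrary size, rank, and conditioning. We give a closed-form exact pair whose distance from $(A,X)$ is at most $\sqrt{10}\,\eta$, and a closed-form number $\nu$ such that $\nu/\sqrt{10}\leq\eta\leq\sqrt{2}\,\nu$ and $|\eta-\nu|\leq\sqrt{2}\,\nu^{2}$. We also prove a sharp quantitative form of Penrose's theorem: $\eta$ never exceeds $4/3$ times the total residual of the four Penrose equations. Finally, although the Moore--Penrose inverse is discontinuous, its graph has reach exactly $1/\sqrt{2}$ in every dimension. Thus first-order perturbation theory holds in the mixed sense with a remainder that contains no condition number, and the nearest pair is unique if $\eta<1/\sqrt{2}$.
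\end{abstract}

\section{Introduction}

We write $\C^{m\times n}$ for the space of complex $m\times n$ matrices and $\C^{m\times n}_{r}$ for its elements of rank $r$. The conjugate transpose of $M$ is $M^{\ast}$, and $\|M\|_{2}$ and $\|M\|_{F}$ are its spectral and Frobenius norms. Matrix spaces are regarded as real Euclidean spaces with the inner product $\langle M,N\rangle=\operatorname{Re}\tr(M^{\ast}N)$. A pair $z=(A,X)\in\C^{m\times n}\times\C^{n\times m}$ has the norm $\|z\|=(\|A\|_{F}^{2}+\|X\|_{F}^{2})^{1/2}$.

Penrose~\cite{Penrose} proved that, for every $A$, exactly one matrix $X$ annihilates the four residuals
\[
R_{1}=AXA-A,\quad R_{2}=XAX-X,\quad R_{3}=AX-(AX)^{\ast},\quad R_{4}=XA-(XA)^{\ast}.
\]
This matrix is the Moore--Penrose (MP) inverse $A^{\dagger}$. The map $A\mapsto A^{\dagger}$ is discontinuous where the rank changes~\cite{Stewart}, and its classical perturbation bounds are due to Wedin~\cite{Wedin}. For the Frobenius norm, Meng and Zheng~\cite{Meng} showed that
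\[
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\max\big\{\|A^{\dagger}\|_{2}^{2},\|B^{\dagger}\|_{2}^{2}\big\}\|B-A\|_{F}.
\]
Xu~\cite{Xu} observed that bounds of this kind can be far from the truth for an individual pair of matrices. He obtained sharper ones from the identity
\[
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}=\|B^{\dagger}(I-AA^{\dagger})\|_{F}^{2}+\|(I-B^{\dagger}B)A^{\dagger}\|_{F}^{2}+\|B^{\dagger}(B-A)A^{\dagger}\|_{F}^{2}.
\]

Such results compare two exact MP inverses. A computed inverse $X$ is usually described by the weaker relation
\begin{equation}\label{model}
X+\Delta X=(A+\Delta A)^{\dagger},\qquad\text{$\Delta A$ and $\Delta X$ small},
\end{equation}
which is called mixed forward--backward stability~\cite[Section~1.5]{Higham}. For nonsingular matrices, \eqref{model} is the hypothesis on the inversion routine in the stability analyses of Newton's iteration for the polar decomposition~\cite{KZ,Byers,NH}. For matrices of full column rank, see~\cite{SW}. The smallest perturbations in~\eqref{model} have the size
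\begin{equation}\label{eta}
\eta=\eta(A,X):=\min_{B\in\C^{m\times n}}\big(\|A-B\|_{F}^{2}+\|X-B^{\dagger}\|_{F}^{2}\big)^{1/2}.
\end{equation}
This is the distance from $(A,X)$ to the graph
\[
\Gr:=\big\{(B,B^{\dagger}):B\in\C^{m\times n}\big\},
\]
which is closed by Penrose's theorem. Relative errors reduce to~\eqref{eta} by scaling (Corollary~\ref{cor:rel}).

For the linear least squares problem, the corresponding question is well understood. Wald\'en, Karlson, and Sun~\cite{WKS} found the optimal backward error, and the estimate of Karlson and Wald\'en~\cite{KW} approximates it within an absolute factor~\cite{GJT}; see~\cite{Hallman} for recent work. We know of no comparable result for~\eqref{eta}, even for the ordinary inverse. The two-sided bounds of Newman~\cite{Newman}, for instance, concern the forward error and require $\|I-AX\|<1$.

Problem~\eqref{eta} is nonconvex, the rank of $B$ is unknown, and the familiar error measures can be misleading. Consider
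\begin{equation}\label{example}
A=\begin{pmatrix}\tau^{-2}&0\\0&\tau\end{pmatrix},\quad
X=\begin{pmatrix}\tau&0\\0&\tau^{-2}\end{pmatrix},\qquad 0<\tau<\tfrac12.
\end{equation}
As $\tau\to0$, the forward error $\|X-A^{\dagger}\|_{F}$, the backward error $\|A-X^{\dagger}\|_{F}$, and the norms of $R_{1}$ and $R_{2}$ all tend to infinity. Yet the choice $B=\diag(\tau^{-2},\tau^{2})$ shows that $\eta<\sqrt{2}\,\tau$.

We prove three results in the Frobenius norm. None of them restricts the dimensions, the ranks, or the condition numbers.
\begin{enumerate}
\item[(i)] If $z,w\in\Gr$, then $w-z$ lies within $\|w-z\|^{2}/\sqrt{2}$ of the tangent space of $\Gr$ at $z$, and the constant is sharp (Theorem~\ref{thm:flat}). Consequently, \eqref{eta} has a unique minimizer whenever $\eta<1/\sqrt{2}$.
\item[(ii)] For every $(A,X)$, one singular value decomposition (SVD) and one Hermitian eigendecomposition give an exact pair within $\sqrt{10}\,\eta$ of $(A,X)$, and a number $\nu$ with
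\[
\max\Big\{\frac{\nu}{\sqrt{10}},\,\nu-\sqrt{2}\,\nu^{2}\Big\}\leq\eta\leq\min\Big\{\sqrt{2}\,\nu,\,\nu+\frac{\nu^{2}}{\sqrt{2}}\Big\}
\]
(Theorem~\ref{thm:formula}). If $\eta<1/20$, a simple iteration converges to the nearest pair itself.
\item[(iii)] For every $(A,X)$, we have $\eta\leq\frac43\big(\sum_{k=1}^{4}\|R_{k}\|_{F}^{2}\big)^{1/2}$, and $\frac43$ is sharp for all $m$ and $n$ (Theorem~\ref{thm:penrose}).
\end{enumerate}

In the terminology of Federer~\cite{Federer}, (i) says that $\Gr$ has reach $1/\sqrt{2}$. A dimension-free reach is known for the compact set of orthogonal projections~\cite{FILN}. The manifold structure behind the MP inverse is studied in~\cite{GP,CM}, and matrix nearness problems are surveyed in~\cite{NP}. Our proof of (i) uses block computations in singular bases, as in~\cite{Wedin,Xu}, but treats $B-A$ and $B^{\dagger}-A^{\dagger}$ symmetrically.

Section~\ref{sec:pre} describes the tangent spaces of $\Gr$, constructs the closed-form pair and the number $\nu$, and proves a trace inequality. Section~\ref{sec:main} contains the three theorems and their consequences.

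\section{Preliminaries}\label{sec:pre}

Throughout the paper,
\[
g(x):=\sqrt{1+x^{2}}.
\]
This function is even and $1$-Lipschitz, and $0\leq g(x)-1\leq|x|$. The first lemma is standard (see, e.g., \cite{Kittaneh}) and follows by inserting the two spectral decompositions.

\begin{lemma}\label{lem:lip}
Let $M$ and $N$ be Hermitian matrices of the same order, with orthonormal eigenpairs $(\lambda_{i},x_{i})$ and $(\mu_{j},y_{j})$. For real functions $f$ and $h$,
\begin{align*}
\tr\big(f(M)h(N)\big)&=\sum_{i,j}f(\lambda_{i})h(\mu_{j})|x_{i}^{\ast}y_{j}|^{2},\\
\|f(M)-h(N)\|_{F}^{2}&=\sum_{i,j}\big(f(\lambda_{i})-h(\mu_{j})\big)^{2}|x_{i}^{\ast}y_{j}|^{2}.
\end{align*}
In particular, $\|f(M)-f(N)\|_{F}\leq\|M-N\|_{F}$ if $f$ is $1$-Lipschitz.
\end{lemma}

The set $\C^{m\times n}_{r}$ is a smooth manifold. Its tangent vectors at $B$ are the matrices $T$ with $(I-BB^{\dagger})T(I-B^{\dagger}B)=0$. The MP inverse is smooth on this manifold, with the derivative~\cite{GP,Wedin}
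\[
\mathcal{L}_{B}(T)=-B^{\dagger}TB^{\dagger}+(B^{\ast}B)^{\dagger}T^{\ast}(I-BB^{\dagger})+(I-B^{\dagger}B)T^{\ast}(BB^{\ast})^{\dagger}.
\]
Since $\rank(B)=\tr(BB^{\dagger})$ is continuous on $\Gr$, the graph $\Gr$ is a disjoint union of closed smooth submanifolds, one for each rank. Its tangent space at $z=(B,B^{\dagger})$ is
\[
\Tg_{z}=\big\{(T,\mathcal{L}_{B}(T)):(I-BB^{\dagger})T(I-B^{\dagger}B)=0\big\}.
\]

Let $B=\sum_{i=1}^{r}\sigma_{i}u_{i}v_{i}^{\ast}$ be an SVD, where $\sigma_{i}>0$ and $\{u_{i}\}_{i=1}^{m}$, $\{v_{j}\}_{j=1}^{n}$ are orthonormal bases. For $1\leq i\leq m$ and $1\leq j\leq n$, we give a pair $(E,F)$ the coordinates
\begin{equation}\label{coord}
e_{ij}=u_{i}^{\ast}Ev_{j},\qquad
f_{ij}=\begin{cases}v_{i}^{\ast}Fu_{j}&\text{if }i,j\leq r,\\-u_{i}^{\ast}F^{\ast}v_{j}&\text{otherwise}.\end{cases}
\end{equation}
They define a real-linear isometry: $\|(E,F)\|^{2}=\sum_{i,j}(|e_{ij}|^{2}+|f_{ij}|^{2})$. We also set $p_{ij}=\sigma_{i}\sigma_{j}$ if $i,j\leq r$, and $p_{ij}=\sigma_{\min\{i,j\}}^{2}$ if exactly one of $i,j$ is at most $r$.

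\begin{lemma}\label{lem:tangent}
With this notation and $z=(B,B^{\dagger})$,
\begin{equation}\label{normal}
\dist\big((E,F),\Tg_{z}\big)^{2}=\sum_{\min\{i,j\}\leq r}\frac{|e_{ij}+p_{ij}f_{ij}|^{2}}{1+p_{ij}^{2}}+\sum_{i,j>r}\big(|e_{ij}|^{2}+|f_{ij}|^{2}\big).
\end{equation}
\end{lemma}

\begin{proof}
By the formula for $\mathcal{L}_{B}$, we have $(E,F)\in\Tg_{z}$ if and only if $e_{ij}+p_{ij}f_{ij}=0$ for $\min\{i,j\}\leq r$ and $e_{ij}=f_{ij}=0$ for $i,j>r$. Different positions $(i,j)$ involve different coordinates, so the squared distances add.
\end{proof}

We now associate an exact pair with an arbitrary pair $z=(A,X)$. Take an SVD of $\frac12(A+X^{\ast})$ with unitary factors $U=(U_{1},U_{2})$ and $V=(V_{1},V_{2})$. Here $U_{1}$ and $V_{1}$ correspond to the singular values greater than $\frac12$, and $r$ is the number of these singular values. Define
\begin{equation}\label{Bhat}
H:=\tfrac14\big(U_{1}^{\ast}(A-X^{\ast})V_{1}+V_{1}^{\ast}(A^{\ast}-X)U_{1}\big),\qquad
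\wh{B}:=U_{1}\big(g(H)+H\big)V_{1}^{\ast},
\end{equation}
with $\wh{B}=0$ if $r=0$. Because $g(H)^{2}-H^{2}=I$, we have $\wh{B}^{\dagger}=V_{1}(g(H)-H)U_{1}^{\ast}$. Put
\begin{equation}\label{nudef}
\wh{z}=\mathcal{R}(z):=(\wh{B},\wh{B}^{\dagger}),\qquad
\wh{\eta}:=\|z-\wh{z}\|,\qquad
\nu=\nu(A,X):=\dist(z-\wh{z},\Tg_{\wh{z}}).
\end{equation}

Replacing $U_{1},V_{1}$ by $U_{1}Q,V_{1}Q$ with a unitary $Q$ does not change $\wh{B}$. We may therefore assume that $H=\diag(h_{1},\ldots,h_{r})$. After this change, $U^{\ast}(A+X^{\ast})V$ is still block diagonal, with a Hermitian leading block. The columns $u_{i}$ of $U$ and $v_{j}$ of $V$ are then singular bases of $\wh{B}$, and its positive singular values are $\sigma_{i}=g(h_{i})+h_{i}$.

\begin{lemma}\label{lem:nu}
With $p_{ij}$ formed from these $\sigma_{i}$,
\begin{equation}\label{nu}
\nu^{2}=\sum_{\min\{i,j\}\leq r}\frac{(1+p_{ij})^{2}}{1+p_{ij}^{2}}\,\big|u_{i}^{\ast}(A-\wh{B})v_{j}\big|^{2}+\|U_{2}^{\ast}AV_{2}\|_{F}^{2}+\|V_{2}^{\ast}XU_{2}\|_{F}^{2}.
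\end{equation}
Moreover, $\nu\leq\wh{\eta}\leq\sqrt{2}\,\nu$.
\end{lemma}

\begin{proof}
Let $(E,F)=z-\wh{z}$. Then
\[
E+F^{\ast}=A+X^{\ast}-2U_{1}g(H)V_{1}^{\ast},\qquad E-F^{\ast}=A-X^{\ast}-2U_{1}HV_{1}^{\ast}.
\]
Thus $U_{1}^{\ast}(E+F^{\ast})V_{1}$ is Hermitian and $U_{1}^{\ast}(E-F^{\ast})V_{1}$ is skew-Hermitian, which gives $U_{1}^{\ast}EV_{1}=V_{1}^{\ast}FU_{1}$. In addition, the off-diagonal blocks of $U^{\ast}(E+F^{\ast})V$ vanish. Hence $f_{ij}=e_{ij}$ whenever $\min\{i,j\}\leq r$, and~\eqref{nu} follows from~\eqref{normal}. The weights in~\eqref{nu} lie in $[1,2]$, and replacing all of them by $2$ gives $\wh{\eta}^{2}$.
\end{proof}

To analyze this construction, we pass to Hermitian matrices of order $m+n$. For $z=(A,X)$, let
\[
S(z)=\frac12\begin{pmatrix}0&A+X^{\ast}\\A^{\ast}+X&0\end{pmatrix},\qquad
D(z)=\frac12\begin{pmatrix}0&A-X^{\ast}\\A^{\ast}-X&0\end{pmatrix}.
\]
Both maps are real-linear, and
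\begin{equation}\label{iso}
\|z\|^{2}=\|S(z)\|_{F}^{2}+\|D(z)\|_{F}^{2}.
\end{equation}
We abbreviate $S=S(z)$, $D=D(z)$, $\wh{S}=S(\wh{z})$, and $\wh{D}=D(\wh{z})$. Let $P_{+}$, $P_{0}$, and $P_{-}$ be the spectral projections of $S$ for the intervals $(\frac12,\infty)$, $[-\frac12,\frac12]$, and $(-\infty,-\frac12)$. The map
\[
\Pi(M):=P_{+}MP_{+}+P_{-}MP_{-}
\]
is an orthogonal projection for the Frobenius inner product.

\begin{lemma}\label{lem:dil}
{\rm(i)} We have $\wh{D}=\Pi(D)$ and $\wh{S}=g(\wh{D})(P_{+}-P_{-})$. In particular, $\wh{z}$ does not depend on the choice of the SVD.

{\rm(ii)} If $w\in\Gr$, then $S(w)$ and $D(w)$ have a common orthonormal eigenbasis, and every joint eigenvalue $(s,d)$ satisfies $s=d=0$ or $|s|=g(d)$.
\end{lemma}

\begin{proof}
(i) Put $W_{\pm}=\frac{1}{\sqrt2}\binom{U_{1}}{\pm V_{1}}$. Then $P_{\pm}=W_{\pm}W_{\pm}^{\ast}$ and $W_{\pm}^{\ast}DW_{\pm}=\pm H$. On the other hand, \eqref{Bhat} yields
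\[
\wh{D}=W_{+}HW_{+}^{\ast}-W_{-}HW_{-}^{\ast},\qquad
\wh{S}=W_{+}g(H)W_{+}^{\ast}-W_{-}g(H)W_{-}^{\ast}.
\]
Both identities follow, since $g$ is even.

(ii) If $w=(B,B^{\dagger})$ and $M=\big(\begin{smallmatrix}0&B\\B^{\ast}&0\end{smallmatrix}\big)$, then $S(w)=\frac12(M+M^{\dagger})$ and $D(w)=\frac12(M-M^{\dagger})$. It remains to diagonalize $M$.
\end{proof}

The last lemma concerns the polynomial
\[
\Psi(M,N):=M^{3}-M-MN^{2}-N^{2}M+NMN,
\]
which will represent a combination of the first two Penrose residuals.

\begin{lemma}\label{lem:cubic}
Let $M$ and $N$ be Hermitian matrices of the same order, with $M\succeq\frac12I$. Then
\[
\big\langle M-g(N),\Psi(M,N)\big\rangle\geq\tfrac34\|M-g(N)\|_{F}^{2}-\tfrac12\|MN-NM\|_{F}^{2}.
\]
\end{lemma}

\begin{proof}
Let $G=g(N)$ and $K=MN-NM$. Then
\[
\Psi(M,N)=\tfrac12\big(M(M^{2}-G^{2})+(M^{2}-G^{2})M\big)+\tfrac12(NK-KN).
\]
Since $G$ commutes with $N$, we have $\tr\big((M-G)(NK-KN)\big)=\tr(K^{2})=-\|K\|_{F}^{2}$. Therefore
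\[
\big\langle M-G,\Psi(M,N)\big\rangle+\tfrac12\|K\|_{F}^{2}=\tr\big(M^{4}-M^{3}G-M^{2}G^{2}+MG^{3}\big).
\]
Let $(\lambda_{i},x_{i})$ and $(\mu_{j},y_{j})$ be orthonormal eigenpairs of $M$ and $G$. By Lemma~\ref{lem:lip}, the last trace equals
\[
\sum_{i,j}\lambda_{i}(\lambda_{i}+\mu_{j})(\lambda_{i}-\mu_{j})^{2}|x_{i}^{\ast}y_{j}|^{2}.
\]
As $\lambda_{i}\geq\frac12$ and $\mu_{j}\geq1$, this is at least $\frac34\|M-G\|_{F}^{2}$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a perturbation theorem for two exact MP inverses. The ranks may differ, and the bound contains neither $\|A^{\dagger}\|_{2}$ nor $\|B^{\dagger}\|_{2}$.

\begin{theorem}\label{thm:flat}
Let $A,B\in\C^{m\times n}$, $E=B-A$, and $F=B^{\dagger}-A^{\dagger}$. There is a matrix $T$ with $(I-AA^{\dagger})T(I-A^{\dagger}A)=0$ such that
\[
\Big(\|E-T\|_{F}^{2}+\|F-\mathcal{L}_{A}(T)\|_{F}^{2}\Big)^{1/2}\leq\frac{\|E\|_{F}^{2}+\|F\|_{F}^{2}}{\sqrt2}.
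\]
Equivalently,
\begin{equation}\label{flat}
\dist(w-z,\Tg_{z})\leq\frac{\|w-z\|^{2}}{\sqrt2}\qquad\text{for all }z,w\in\Gr.
\end{equation}
The constant is best possible for all $m,n\geq1$.
\end{theorem}

\begin{proof}
Let $A=\sum_{i=1}^{r}\sigma_{i}u_{i}v_{i}^{\ast}$ be an SVD, and use the corresponding coordinates~\eqref{coord}. In this proof, $U_{1}=(u_{1},\ldots,u_{r})$ and $V_{1}=(v_{1},\ldots,v_{r})$. Set
\[
a_{i}=\|E^{\ast}u_{i}\|_{2}^{2}+\|Fu_{i}\|_{2}^{2},\quad
b_{j}=\|Ev_{j}\|_{2}^{2}+\|F^{\ast}v_{j}\|_{2}^{2},\quad
a=\sum_{i\leq r}a_{i},\quad b=\sum_{j\leq r}b_{j}.
\]
Then $\sum_{i=1}^{m}a_{i}=\sum_{j=1}^{n}b_{j}=\delta$, where $\delta=\|E\|_{F}^{2}+\|F\|_{F}^{2}$. With $Y=(B^{\dagger})^{\ast}$, we have
\begin{equation}\label{cols}
\begin{aligned}
Bv_{j}&=\sigma_{j}u_{j}+Ev_{j},&\quad Yv_{j}&=\sigma_{j}^{-1}u_{j}+F^{\ast}v_{j}&\quad&(j\leq r),\\
Bv_{j}&=Ev_{j},&Yv_{j}&=F^{\ast}v_{j}&&(j>r).
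\end{aligned}
\end{equation}
We estimate the contributions of the four blocks to~\eqref{normal}.

\emph{The block $i,j\leq r$.} Define
\[
M=U_{1}^{\ast}(I-BB^{\dagger}+EF)U_{1},\qquad N=V_{1}^{\ast}(I-B^{\dagger}B+FE)V_{1}.
\]
Expanding $BB^{\dagger}=(A+E)(A^{\dagger}+F)$ and $B^{\dagger}B=(A^{\dagger}+F)(A+E)$ gives
\[
e_{ij}+\sigma_{i}\sigma_{j}f_{ij}=-\sigma_{j}M_{ij}=-\sigma_{i}N_{ij}.
\]
Since $1+\sigma_{i}^{2}\sigma_{j}^{2}\geq2\sigma_{i}\sigma_{j}$, this block contributes at most
\[
\tfrac12\sum_{i,j\leq r}|M_{ij}||N_{ij}|\leq\tfrac12\|M\|_{F}\|N\|_{F}.
\]
The projection $I-BB^{\dagger}$ annihilates both $B$ and $Y$. Applying it to the two equations in the first line of~\eqref{cols}, we obtain
\[
\|(I-BB^{\dagger})u_{j}\|_{2}^{2}\leq\|Ev_{j}\|_{2}\|F^{\ast}v_{j}\|_{2}\leq\tfrac12b_{j}\qquad(j\leq r).
\]
Hence the positive semidefinite matrix $U_{1}^{\ast}(I-BB^{\dagger})U_{1}$ has trace, and thus Frobenius norm, at most $b/2$. Also, $\|U_{1}^{\ast}EFU_{1}\|_{F}\leq\|E^{\ast}U_{1}\|_{F}\|FU_{1}\|_{F}\leq a/2$. So $\|M\|_{F}\leq(a+b)/2$. Passing to $A^{\ast}$ and $B^{\ast}$ gives the same bound for $N$. The contribution is at most $(a+b)^{2}/8$.

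\emph{The off-diagonal blocks.} Let $i\leq r<j$. The fourth Penrose equation for $B$ reads $Y^{\ast}B=B^{\ast}Y$. By~\eqref{cols}, it implies
\[
\sigma_{i}^{-1}e_{ij}+\sigma_{i}f_{ij}=(Ev_{i})^{\ast}F^{\ast}v_{j}-(F^{\ast}v_{i})^{\ast}Ev_{j}.
\]
The Cauchy--Schwarz inequality now yields
\[
\frac{|e_{ij}+\sigma_{i}^{2}f_{ij}|^{2}}{1+\sigma_{i}^{4}}\leq\frac{b_{i}b_{j}}{\sigma_{i}^{2}+\sigma_{i}^{-2}}\leq\frac{b_{i}b_{j}}{2}.
\]
This block contributes at most $b(\delta-b)/2$. Passing to $A^{\ast}$ and $B^{\ast}$, we see that the block $j\leq r<i$ contributes at most $a(\delta-a)/2$.

\emph{The block $i,j>r$.} Let $B=\sum_{k}\widetilde{\sigma}_{k}\widetilde{u}_{k}\widetilde{v}_{k}^{\ast}$ be an SVD with $\widetilde{\sigma}_{k}>0$, and put $c_{k}=\widetilde{\sigma}_{k}^{2}+\widetilde{\sigma}_{k}^{-2}\geq2$. For $i,j>r$, we have $a_{i}=\sum_{k}c_{k}|u_{i}^{\ast}\widetilde{u}_{k}|^{2}$, $b_{j}=\sum_{k}c_{k}|\widetilde{v}_{k}^{\ast}v_{j}|^{2}$, and
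\[
(e_{ij},-f_{ij})=\sum_{k}(u_{i}^{\ast}\widetilde{u}_{k})(\widetilde{v}_{k}^{\ast}v_{j})\,(\widetilde{\sigma}_{k},\widetilde{\sigma}_{k}^{-1}).
\]
Since $\sqrt{c_{k}}\leq c_{k}/\sqrt2$, the triangle and Cauchy--Schwarz inequalities give $|e_{ij}|^{2}+|f_{ij}|^{2}\leq a_{i}b_{j}/2$. The contribution is at most $(\delta-a)(\delta-b)/2$.

Adding the four bounds, with $z=(A,A^{\dagger})$, we get
\begin{align*}
2\dist\big((E,F),\Tg_{z}\big)^{2}&\leq\tfrac14(a+b)^{2}+a(\delta-a)+b(\delta-b)+(\delta-a)(\delta-b)\\
&=\delta^{2}-\tfrac34(a-b)^{2}\leq\delta^{2}.
\end{align*}
This is~\eqref{flat}. If $A=0$ and $B=uv^{\ast}$ with unit vectors $u$ and $v$, then $\Tg_{z}=\{0\}$ and both sides of~\eqref{flat} equal $\sqrt2$.
\end{proof}

\begin{remark}
The matrix $T$ cannot be taken equal to $E$, even for nonsingular matrices and with a larger absolute constant. For $\varepsilon>0$ and real $h$, let
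\[
A=\begin{pmatrix}\varepsilon^{-1}&0\\0&\varepsilon\end{pmatrix},\qquad
B=\begin{pmatrix}\varepsilon^{-1}&h\\h&\varepsilon(1+h^{2})\end{pmatrix}.
\]
Then $\|E\|_{F}^{2}=\|F\|_{F}^{2}=2h^{2}+\varepsilon^{2}h^{4}$, whereas the usual Taylor remainder $F-\mathcal{L}_{A}(E)$ has the entry $h^{2}/\varepsilon$.
\end{remark}

The reach of a closed set is the supremum of the numbers $R$ such that every point at distance less than $R$ from the set has a unique nearest point in it. Inequality~\eqref{flat} is Federer's criterion~\cite[Theorem~4.18]{Federer} for reach at least $1/\sqrt2$. The next two corollaries use standard arguments from that theory, which we include for completeness.

\begin{corollary}\label{cor:reach}
Let $z_{0}\in\Gr$ and $y\perp\Tg_{z_{0}}$. Then
\begin{equation}\label{growth}
\|z_{0}+y-w\|^{2}\geq\|y\|^{2}+\big(1-\sqrt2\,\|y\|\big)\|w-z_{0}\|^{2}\qquad\text{for all }w\in\Gr.
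\end{equation}
If $\eta(A,X)<1/\sqrt2$, then the minimizer $B$ in~\eqref{eta} is unique and $\rank(B)=\rank(\wh{B})$. The reach of $\Gr$ is exactly $1/\sqrt2$ for all $m,n\geq1$.
\end{corollary}

\begin{proof}
By~\eqref{flat}, $2\langle y,w-z_{0}\rangle\leq\sqrt2\,\|y\|\|w-z_{0}\|^{2}$, which gives~\eqref{growth}. If $z_{0}=(B,B^{\dagger})$ is nearest to $z=(A,X)$, then $z-z_{0}\perp\Tg_{z_{0}}$. So~\eqref{growth} proves uniqueness when $\eta<1/\sqrt2$.

In that case, $\frac12(A+X^{\ast})$ differs from $\frac12(B+(B^{\dagger})^{\ast})$ by at most $\eta/\sqrt2<\frac12$ in the spectral norm. The latter matrix has $\rank(B)$ singular values that are at least $1$, and the others are zero. Weyl's inequality shows that exactly $\rank(B)$ singular values of the former matrix exceed $\frac12$.

Finally, let $u$ and $v$ be unit vectors and
\begin{equation}\label{mid}
z=\big(\tfrac12uv^{\ast},\tfrac12vu^{\ast}\big).
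\end{equation}
Taking $z_{0}=0$ and $y=z$ in~\eqref{growth} gives $\eta=1/\sqrt2$. This value is attained at both $B=0$ and $B=uv^{\ast}$.
\end{proof}

\begin{corollary}\label{cor:geo}
For $z_{0}\in\Gr$ and $t\in\Tg_{z_{0}}$, there is $w\in\Gr$ such that $\|w-z_{0}\|\leq\|t\|$ and $\|w-z_{0}-t\|\leq\|t\|^{2}/\sqrt2$.
\end{corollary}

\begin{proof}
The part of $\Gr$ of a fixed rank is a closed submanifold of a Euclidean space, and hence is geodesically complete. Let $c$ be the geodesic with $c(0)=z_{0}$ and $c'(0)=t$. Its speed is $\|t\|$, and $c''(\theta)\perp\Tg_{c(\theta)}$. Applying~\eqref{flat} to $c(\theta)$ and $c(\theta+\varepsilon)$ and letting $\varepsilon\to0$, we find $\|c''(\theta)\|\leq\sqrt2\,\|t\|^{2}$. By Taylor's formula, $w=c(1)$ has the required properties.
\end{proof}

We can now show that the explicit quantities~\eqref{Bhat} and~\eqref{nu} determine the mixed error of every pair up to absolute factors, and determine it to first order when it is small.

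\begin{theorem}\label{thm:formula}
Let $A\in\C^{m\times n}$ and $X\in\C^{n\times m}$ be arbitrary, and let $\wh{B}$ and $\nu$ be given by~\eqref{Bhat} and~\eqref{nu}. Then
\begin{equation}\label{quasi}
\eta\leq\big(\|A-\wh{B}\|_{F}^{2}+\|X-\wh{B}^{\dagger}\|_{F}^{2}\big)^{1/2}\leq\sqrt{10}\,\eta
\end{equation}
and
\begin{equation}\label{twosided}
\max\Big\{\frac{\nu}{\sqrt{10}},\,\nu-\sqrt2\,\nu^{2}\Big\}\leq\eta\leq\min\Big\{\sqrt2\,\nu,\,\nu+\frac{\nu^{2}}{\sqrt2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The middle term of~\eqref{quasi} is $\wh{\eta}$, and $\eta\leq\wh{\eta}$ by definition. Let $w\in\Gr$ be nearest to $z=(A,X)$, and write $S_{\star}=S(w)$ and $D_{\star}=D(w)$. Define
\begin{align*}
\varepsilon_{0}&=\|S-S_{\star}\|_{F},&\varepsilon_{1}&=\|(D-D_{\star})-\Pi(D-D_{\star})\|_{F},\\
\varepsilon_{2}&=\|\Pi(D-D_{\star})\|_{F},&\omega&=\|D_{\star}-\Pi(D_{\star})\|_{F}.
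\end{align*}
By~\eqref{iso}, $\eta^{2}=\varepsilon_{0}^{2}+\varepsilon_{1}^{2}+\varepsilon_{2}^{2}$.

We first prove that
\begin{equation}\label{omega}
\omega^{2}\leq\tfrac83\varepsilon_{0}^{2}.
\end{equation}
Let $\varphi(s)=\sgn(s)\max\{|s|-\frac12,0\}$. If $|s|=g(d)$, then
\[
\tfrac43\varphi(s)^{2}-d^{2}=\tfrac13(|s|-2)^{2}\geq0.
\]
By Lemma~\ref{lem:dil}(ii), there is thus a Hermitian matrix $M$ with $\|M\|_{2}^{2}\leq\frac43$ and
\[
D_{\star}=M\varphi(S_{\star})=\varphi(S_{\star})M.
\]
The matrix $G=\varphi(S_{\star})-\varphi(S)$ satisfies $\|G\|_{F}\leq\varepsilon_{0}$ by Lemma~\ref{lem:lip}. In an orthonormal eigenbasis of $S$, with eigenvalues $s_{i}$, we have
\[
(D_{\star})_{ij}=\varphi(s_{j})M_{ij}+(MG)_{ij}=\varphi(s_{i})M_{ij}+(GM)_{ij}.
\]
The entries removed by $\Pi$ are exactly those with $\varphi(s_{i})\varphi(s_{j})\leq0$. For such an entry, a convex combination of $\varphi(s_{j})$ and $\varphi(s_{i})$ vanishes. Hence $(D_{\star})_{ij}$ is a convex combination of $(MG)_{ij}$ and $(GM)_{ij}$. It follows that $\omega^{2}\leq\|MG\|_{F}^{2}+\|GM\|_{F}^{2}$, which gives~\eqref{omega}.

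Next, let $\chi(\lambda)=\sgn(\lambda)$ for $|\lambda|>\frac12$ and $\chi(\lambda)=0$ otherwise, so that $\chi(S)=P_{+}-P_{-}$. Every joint eigenvalue $(s,d)$ of $(S_{\star},D_{\star})$ satisfies
\begin{equation}\label{scalar}
|\lambda-g(d)\chi(\lambda)|\leq|\lambda-s|\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}
Indeed, for $|\lambda|\leq\frac12$ this holds because $s=0$ or $|s|\geq1$. For $|\lambda|>\frac12$, it reads $\big||\lambda|-1\big|\leq|\lambda|$ if $s=0$, and $\big||\lambda|-|s|\big|\leq|\lambda-s|$ otherwise. Let $x$ be a joint eigenvector for $(s,d)$, and let $Sy=\lambda y$. Then
\[
x^{\ast}\big(S-g(D_{\star})\chi(S)\big)y=\big(\lambda-g(d)\chi(\lambda)\big)x^{\ast}y,\qquad
x^{\ast}(S-S_{\star})y=(\lambda-s)x^{\ast}y.
\]
Summing the squared moduli over the two eigenbases and using~\eqref{scalar}, we get $\|S-g(D_{\star})\chi(S)\|_{F}\leq\varepsilon_{0}$. Lemmas~\ref{lem:dil}(i) and~\ref{lem:lip} now give
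\begin{align*}
\|S-\wh{S}\|_{F}&\leq\varepsilon_{0}+\|g(D_{\star})-g(\wh{D})\|_{F}\leq\varepsilon_{0}+\|D_{\star}-\Pi(D)\|_{F}=\varepsilon_{0}+(\omega^{2}+\varepsilon_{2}^{2})^{1/2},\\
\|D-\wh{D}\|_{F}&\leq\varepsilon_{1}+\omega.
\end{align*}
Apply $(a+b)^{2}\leq\frac83a^{2}+\frac85b^{2}$ to the first line and $(a+b)^{2}\leq10a^{2}+\frac{10}{9}b^{2}$ to the second. Together with~\eqref{iso} and~\eqref{omega}, this yields
\[
\wh{\eta}^{2}\leq\frac83\Big(1+\frac85+\frac{10}{9}\Big)\varepsilon_{0}^{2}+10\varepsilon_{1}^{2}+\frac85\varepsilon_{2}^{2}\leq10\eta^{2},
\]
since the first coefficient is $\frac{1336}{135}<10$. This proves~\eqref{quasi}. By Lemma~\ref{lem:nu}, we also obtain $\nu/\sqrt{10}\leq\eta\leq\sqrt2\,\nu$.

For the remaining bounds, we may assume that $\nu>0$. Write $z-\wh{z}=t+y$ with $t\in\Tg_{\wh{z}}$ and $y\perp\Tg_{\wh{z}}$. Then $\|y\|=\nu$, and $\|t\|\leq\nu$ by Lemma~\ref{lem:nu}. Corollary~\ref{cor:geo} gives
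\[
\eta\leq\|y\|+\dist(\wh{z}+t,\Gr)\leq\nu+\nu^{2}/\sqrt2.
\]
Put $R=1/\sqrt2$. By~\eqref{growth}, the point $\wh{z}+(R/\nu)y$ has distance $R$ from $\Gr$. Its distance from $z$ is at most $q=((R-\nu)^{2}+\nu^{2})^{1/2}$. Since $q\geq\nu$, we conclude that
\[
\eta\geq R-q=\nu-\frac{\nu^{2}}{q+R-\nu}\geq\nu-\sqrt2\,\nu^{2}.\qedhere
\]
\end{proof}

\begin{remark}
If $X$ is a computed inverse of $A$, then $\frac12(A+X^{\ast})$ is one step of Newton's iteration for the polar decomposition. The analyses in~\cite{KZ,Byers,NH} assume~\eqref{model} and draw conclusions about this step. Theorem~\ref{thm:formula} goes in the opposite direction: it uses the polar factor of the step, truncated at $\frac12$, to recover nearly minimal perturbations in~\eqref{model}.
\end{remark}

When $\eta$ is below an absolute constant, the nearest pair can be computed to any accuracy. The projections onto tangent spaces needed for this are explicit in the coordinates~\eqref{coord}.

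\begin{corollary}\label{cor:iter}
Suppose that $z=(A,X)$ satisfies $\eta<1/20$, and let $z_{\star}$ be its nearest point in $\Gr$. With $\mathcal{R}$ as in~\eqref{nudef}, define
\[
z_{0}=\mathcal{R}(z),\qquad z_{k+1}=\mathcal{R}\big(z_{k}+\mathcal{P}_{k}(z-z_{k})\big),
\]
where $\mathcal{P}_{k}$ is the orthogonal projection onto $\Tg_{z_{k}}$. Then $\|z_{k}-z_{\star}\|\leq5\eta\,(20\eta)^{k}$ for all $k\geq0$.
\end{corollary}

\begin{proof}
Let $\lambda=1+\sqrt{10}<5$. By~\eqref{quasi}, $\|\mathcal{R}(y)-z_{\star}\|\leq\lambda\|y-z_{\star}\|$ for every pair $y$. In particular, $\|z_{0}-z_{\star}\|\leq\lambda\eta$. Assume that $\varepsilon:=\|z_{k}-z_{\star}\|\leq\lambda\eta$. If $\varepsilon=0$, then $z_{k+1}=z_{\star}$, so let $\varepsilon>0$. We have the orthogonal decomposition
\[
z_{k}+\mathcal{P}_{k}(z-z_{k})-z_{\star}=\mathcal{P}_{k}(z-z_{\star})-(I-\mathcal{P}_{k})(z_{\star}-z_{k}).
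\]
The second term has norm at most $\varepsilon^{2}/\sqrt2$ by~\eqref{flat}.

To bound the first term, take $t\in\Tg_{z_{k}}$ with $\|t\|\leq\varepsilon$, and let $w_{\pm}$ be the points given by Corollary~\ref{cor:geo} for $z_{k}$ and $\pm t$. Then $\|w_{\pm}-z_{\star}\|\leq2\varepsilon$ and $\|w_{+}-w_{-}-2t\|\leq\sqrt2\,\varepsilon^{2}$. Applying~\eqref{flat} at $z_{\star}$ to $w_{+}$ and $w_{-}$ gives $\dist(t,\Tg_{z_{\star}})\leq5\varepsilon^{2}/\sqrt2$. Since $z-z_{\star}\perp\Tg_{z_{\star}}$, it follows that $\|\mathcal{P}_{k}(z-z_{\star})\|\leq5\eta\varepsilon/\sqrt2$. Therefore
\[
\|z_{k+1}-z_{\star}\|^{2}\leq\tfrac12\lambda^{2}(25+\lambda^{2})\eta^{2}\varepsilon^{2}\leq(20\eta\varepsilon)^{2},
\]
and the claim follows by induction.
\end{proof}

Penrose's theorem says that $(A,X)\in\Gr$ if the four residuals vanish. Our last theorem is its sharp quantitative form. It needs no bound on $A$, on $X$, or on the residuals.

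\begin{theorem}\label{thm:penrose}
Let $A\in\C^{m\times n}$ and $X\in\C^{n\times m}$ be arbitrary, and let
\[
\rho:=\big(\|AXA-A\|_{F}^{2}+\|XAX-X\|_{F}^{2}+\|AX-(AX)^{\ast}\|_{F}^{2}+\|XA-(XA)^{\ast}\|_{F}^{2}\big)^{1/2}.
\]
Then the matrix $\wh{B}$ in~\eqref{Bhat} satisfies
\begin{equation}\label{penrose}
\eta\leq\big(\|A-\wh{B}\|_{F}^{2}+\|X-\wh{B}^{\dagger}\|_{F}^{2}\big)^{1/2}\leq\tfrac43\,\rho.
\end{equation}
For all $m,n\geq1$, there is a pair with $\eta=\frac43\rho>0$.
\end{theorem}

\begin{proof}
Let $\mathbf{A}=S+D=\big(\begin{smallmatrix}0&A\\A^{\ast}&0\end{smallmatrix}\big)$ and $\mathbf{X}=S-D=\big(\begin{smallmatrix}0&X^{\ast}\\X&0\end{smallmatrix}\big)$. Define
\[
T_{1}=\Psi(S,D),\qquad T_{2}=S^{2}D+DS^{2}-SDS-D-D^{3},\qquad K=SD-DS.
\]
Multiplying out gives
\begin{align*}
T_{1}+T_{2}&=\mathbf{AXA}-\mathbf{A}=\begin{pmatrix}0&R_{1}\\R_{1}^{\ast}&0\end{pmatrix},\\
T_{1}-T_{2}&=\mathbf{XAX}-\mathbf{X}=\begin{pmatrix}0&R_{2}^{\ast}\\R_{2}&0\end{pmatrix},\\
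-2K&=\mathbf{AX}-\mathbf{XA}=\begin{pmatrix}R_{3}&0\\0&-R_{4}\end{pmatrix}.
\end{align*}
Hence $\rho^{2}=\|T_{1}\|_{F}^{2}+\|T_{2}\|_{F}^{2}+4\|K\|_{F}^{2}$.

Put $Z=S-\wh{S}$ and $N=D-\wh{D}$, so that $\wh{\eta}^{2}=\|Z\|_{F}^{2}+\|N\|_{F}^{2}$. By Lemma~\ref{lem:dil}(i), the matrices $Z$ and $\wh{D}$ commute with $P_{+}$, $P_{0}$, and $P_{-}$, and $\Pi(N)=0$. We compare the errors with the residuals through the number
\[
J:=\big\langle Z(P_{+}+P_{-}-P_{0}),T_{1}\big\rangle-\langle N,T_{2}\rangle+\tfrac83\|K\|_{F}^{2}.
\]
Since $P_{+}+P_{-}-P_{0}$ is unitary and $ab\leq\frac38a^{2}+\frac23b^{2}$, we have $J\leq\frac38\wh{\eta}^{2}+\frac23\rho^{2}$. Thus~\eqref{penrose} will follow from
\begin{equation}\label{goal}
J\geq\tfrac34\wh{\eta}^{2}.
\end{equation}

We work in an orthonormal eigenbasis of $S$, with eigenvalues $s_{i}$. In this basis, $N_{ij}=0$ if $s_{i},s_{j}>\frac12$ or $s_{i},s_{j}<-\frac12$, and $N_{ij}=D_{ij}$ otherwise. In particular,
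\begin{equation}\label{Ksplit}
\|K\|_{F}^{2}=\|P_{+}KP_{+}\|_{F}^{2}+\|P_{-}KP_{-}\|_{F}^{2}+\sum_{i,j}(s_{i}-s_{j})^{2}|N_{ij}|^{2}.
\end{equation}
For real $a$ and $s$, define
\[
\psi(a,s)=\begin{cases}
(s-1)(a-2s)-\frac43(s-1)^{2}&\text{if }s>\frac12,\\
s(2s-a)&\text{if }|s|\leq\frac12,\\
\psi(-a,-s)&\text{if }s<-\frac12.
\end{cases}
\]

\emph{Step 1: the terms with $P_{\pm}$.} Substitute $D=\wh{D}+N$ into $T_{1}$ and compress to the range of $P_{+}$. The terms that are linear in $N$ disappear because $P_{+}NP_{+}=0$. Thus
\[
\langle ZP_{+},T_{1}\rangle=\big\langle ZP_{+},\Psi(S,\wh{D})\big\rangle+\langle NZP_{+},SN-2NS\rangle.
\]
On the range of $P_{+}$, we have $S\succeq\frac12I$ and $Z=S-g(\wh{D})$. By Lemma~\ref{lem:cubic}, the first term on the right is at least $\frac34\|ZP_{+}\|_{F}^{2}-\frac12\|P_{+}KP_{+}\|_{F}^{2}$.

For the second term, write $ZP_{+}=(S-I)P_{+}-L$ with $L=(g(\wh{D})-I)P_{+}$. Then $L\succeq0$ and $L^{2}\preceq\wh{D}^{2}P_{+}$. The second term equals
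\[
\sum_{s_{j}>1/2}\sum_{i}(s_{j}-1)(s_{i}-2s_{j})|N_{ij}|^{2}+2\big\langle NL,N(S-I)P_{+}\big\rangle+\tr\big(L\,P_{+}N(2I-S)NP_{+}\big).
\]
The trace is nonnegative, because the range of $NP_{+}$ lies in that of $P_{0}+P_{-}$, where $2I-S$ is positive definite. The middle term is at least
\[
-\tfrac34\|NL\|_{F}^{2}-\tfrac43\|N(S-I)P_{+}\|_{F}^{2},
\]
and $\|NL\|_{F}\leq\|N\wh{D}P_{+}\|_{F}$. This proves the case of the upper sign in
\begin{equation}\label{step1}
\begin{split}
\langle ZP_{\pm},T_{1}\rangle\geq{}&\tfrac34\|ZP_{\pm}\|_{F}^{2}-\tfrac12\|P_{\pm}KP_{\pm}\|_{F}^{2}-\tfrac34\|N\wh{D}P_{\pm}\|_{F}^{2}\\
&+\sum_{\pm s_{j}>1/2}\sum_{i}\psi(s_{i},s_{j})|N_{ij}|^{2}.
\end{split}
\end{equation}
The other case follows on replacing $(A,X)$ by $(-A,-X)$.

\emph{Step 2: the term with $P_{0}$.} We have $ZP_{0}=SP_{0}$. If $|s_{j}|\leq\frac12$, then
\[
(T_{1})_{jj}=s_{j}^{3}-s_{j}+\sum_{i}(s_{i}-2s_{j})|N_{ij}|^{2}
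\]
and $1-s_{j}^{2}\geq\frac34$. Therefore
\begin{equation}\label{step2}
-\langle ZP_{0},T_{1}\rangle\geq\tfrac34\|ZP_{0}\|_{F}^{2}+\sum_{|s_{j}|\leq1/2}\sum_{i}\psi(s_{i},s_{j})|N_{ij}|^{2}.
\end{equation}

\emph{Step 3: the term with $T_{2}$.} Let $M_{1}$ and $M_{2}$ be the Hermitian and skew-Hermitian parts of $N\wh{D}$. Since $\Pi(N)=0$ and $\Pi(\wh{D}^{3})=\wh{D}^{3}$, we have $\tr(N\wh{D}^{3})=0$. Consequently,
\begin{align*}
\tr(ND^{3})&=2\tr(N^{2}\wh{D}^{2})+\tr(N\wh{D}N\wh{D})+3\tr(N^{3}\wh{D})+\tr(N^{4})\\
&=3\|M_{1}\|_{F}^{2}+\|M_{2}\|_{F}^{2}+3\langle N^{2},M_{1}\rangle+\|N^{2}\|_{F}^{2}\\
&=\|N^{2}+\tfrac32M_{1}\|_{F}^{2}+\tfrac34\|M_{1}\|_{F}^{2}+\|M_{2}\|_{F}^{2}\geq\tfrac34\|N\wh{D}\|_{F}^{2}.
\end{align*}
The other terms of $T_{2}$ act entrywise on $D$. It follows that
\begin{equation}\label{step3}
-\langle N,T_{2}\rangle\geq\tfrac34\|N\wh{D}\|_{F}^{2}+\sum_{i,j}\big(1-s_{i}s_{j}-(s_{i}-s_{j})^{2}\big)|N_{ij}|^{2}.
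\end{equation}

\emph{Step 4: summation.} Add the two inequalities~\eqref{step1}, the inequalities~\eqref{step2} and~\eqref{step3}, and $\frac83$ times~\eqref{Ksplit}. The terms containing $N\wh{D}$ cancel, and those containing $P_{\pm}KP_{\pm}$ have positive coefficients. Using $|N_{ij}|=|N_{ji}|$, we arrive at
\[
J\geq\tfrac34\|Z\|_{F}^{2}+\tfrac12\sum_{i,j}\Phi(s_{i},s_{j})|N_{ij}|^{2},
\]
where
\[
\Phi(a,s)=2-2as+\tfrac{10}{3}(a-s)^{2}+\psi(a,s)+\psi(s,a).
\]
We have $\Phi(a,s)=\Phi(s,a)=\Phi(-a,-s)$. Up to these symmetries, the positions at which $N_{ij}$ can be nonzero fall into three cases, and expansion gives
\[
\Phi(a,s)=\begin{cases}
2+\frac{16}{3}(a-s)^{2}&\text{if }|a|,|s|\leq\frac12,\\[2pt]
\frac53+\frac{16}{3}\big(a-\frac12\big)^{2}+\frac{14-26a}{3}\big(s-\frac12\big)&\text{if }|a|\leq\frac12<s,\\[2pt]
-\frac23+\frac{20}{3}|a|s+\frac{17}{3}(|a|+s)&\text{if }a<-\frac12,\ s>\frac12.
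\end{cases}
\]
In each case $\Phi\geq\frac32$. This proves~\eqref{goal}, and hence~\eqref{penrose}.

For the pair~\eqref{mid}, we have $\eta=1/\sqrt2$, $\|R_{1}\|_{F}=\|R_{2}\|_{F}=\frac38$, and $R_{3}=R_{4}=0$. Thus $\eta=\frac43\rho$.
\end{proof}

In rounding error analysis, the two perturbations in~\eqref{model} are measured on different scales. For $\alpha,\beta>0$, define
\[
\eta_{\alpha,\beta}:=\min_{B\in\C^{m\times n}}\bigg(\frac{\|A-B\|_{F}^{2}}{\alpha^{2}}+\frac{\|X-B^{\dagger}\|_{F}^{2}}{\beta^{2}}\bigg)^{1/2}.
\]

\begin{corollary}\label{cor:rel}
Let $A\in\C^{m\times n}$, $X\in\C^{n\times m}$, and $\alpha,\beta>0$. Put $c=\sqrt{\beta/\alpha}$ and $\nu_{\alpha,\beta}=\nu(cA,c^{-1}X)/\sqrt{\alpha\beta}$. Then
\[
\frac{\nu_{\alpha,\beta}}{\sqrt{10}}\leq\eta_{\alpha,\beta}\leq\sqrt2\,\nu_{\alpha,\beta},\qquad
|\eta_{\alpha,\beta}-\nu_{\alpha,\beta}|\leq\sqrt{2\alpha\beta}\;\nu_{\alpha,\beta}^{2},
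\]
and
\[
\eta_{\alpha,\beta}\leq\frac43\bigg(\frac{\|R_{1}\|_{F}^{2}}{\alpha^{2}}+\frac{\|R_{2}\|_{F}^{2}}{\beta^{2}}+\frac{\|R_{3}\|_{F}^{2}+\|R_{4}\|_{F}^{2}}{\alpha\beta}\bigg)^{1/2}.
\]
The minimizing $B$ is unique if $\sqrt{2\alpha\beta}\;\eta_{\alpha,\beta}<1$.
\end{corollary}

\begin{proof}
Since $(cB)^{\dagger}=c^{-1}B^{\dagger}$, we have $\eta(cA,c^{-1}X)=\sqrt{\alpha\beta}\,\eta_{\alpha,\beta}$. Apply Theorems~\ref{thm:formula} and~\ref{thm:penrose} and Corollary~\ref{cor:reach} to $(cA,c^{-1}X)$.
\end{proof}

\begin{remark}
For nonzero $A$ and $X$, take $\alpha=\|A\|_{F}$ and $\beta=\|X\|_{F}$, and let $\kappa=\alpha\beta$. By Corollary~\ref{cor:rel}, the relation~\eqref{model} holds with relative perturbations $O(\varepsilon)$ if and only if $\nu_{\alpha,\beta}=O(\varepsilon)$, and the two implied constants differ by an absolute factor. Mixed stability can therefore be tested a posteriori, however large $\kappa$ is. The second-order correction and the uniqueness condition involve only $\sqrt{\kappa}$. For example, if $\nu_{\alpha,\beta}=10^{-16}$ and $\kappa=10^{16}$, then $\eta_{\alpha,\beta}/\nu_{\alpha,\beta}$ differs from $1$ by less than $1.5\cdot10^{-8}$. These statements refer to the exact value of $\nu_{\alpha,\beta}$; we do not analyze rounding errors in its evaluation. We also do not claim that the constants in Theorem~\ref{thm:formula} or Corollary~\ref{cor:iter} are optimal.
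\end{remark}

\begin{remark}
In the example~\eqref{example}, we have $\frac12(A+X^{\ast})=sI$ and $H=\diag(d,-d)$, where $s=\frac12(\tau^{-2}+\tau)$ and $d=\frac12(\tau^{-2}-\tau)$. Hence
\[
A-\wh{B}=X-\wh{B}^{\dagger}=(s-g(d))I,
\]
and $s-g(d)\sim\tau$ as $\tau\to0$. Table~\ref{tab} lists the resulting leading terms. The estimate $\nu$ is asymptotically exact, although the forward error, the backward error, and the Penrose residual all diverge. In particular, no reverse inequality $\rho\leq C\eta$ holds with an absolute constant $C$.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccccc@{}}
\toprule
$\|X-A^{\dagger}\|_{F}$&$\|A-X^{\dagger}\|_{F}$&$\rho$&$\wh{\eta}$&$\nu$&$\eta$\\
\midrule
$\tau^{-2}$&$\tau^{-2}$&$\sqrt2\,\tau^{-3}$&$2\tau$&$\sqrt2\,\tau$&$\sqrt2\,\tau$\\
\bottomrule
\end{tabular}
\caption{Leading terms as $\tau\to0$ for the pair~\eqref{example}.}
\label{tab}
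\end{table}

\begin{thebibliography}{99}\small

\bibitem{Byers} R.~Byers and H.~Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. \emph{SIAM J. Matrix Anal. Appl.}, 30:822--843, 2008.

\bibitem{CM} E.~Chiumiento and P.~Massey. Geometric approach to the Moore--Penrose inverse and the polar decomposition of perturbations by operator ideals. arXiv:2312.02693, 2023.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas, and H.~Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084, 2019.

\bibitem{GP} G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10:413--432, 1973.

\bibitem{GJT} S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin. On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear least squares problems. \emph{SIAM J. Matrix Anal. Appl.}, 33:822--836, 2012.

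\bibitem{Hallman} E.~Hallman. A variational equation and lower bound for the linear least-squares backward error. arXiv:2605.09211, 2026.

\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, Philadelphia, second edition, 2002.

\bibitem{KW} R.~Karlson and B.~Wald\'en. Estimation of optimal backward perturbation bounds for the linear least squares problem. \emph{BIT}, 37:862--869, 1997.

\bibitem{KZ} A.~Kie{\l}basi\'nski and K.~Zi\k{e}tak. Numerical behaviour of Higham's scaled method for polar decomposition. \emph{Numer. Algorithms}, 32:105--140, 2003.

\bibitem{Kittaneh} F.~Kittaneh. On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94:416--418, 1985.

\bibitem{Meng} L.~Meng and B.~Zheng. The optimal perturbation bounds of the Moore--Penrose inverse under the Frobenius norm. \emph{Linear Algebra Appl.}, 432:956--963, 2010.

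\bibitem{NH} Y.~Nakatsukasa and N.~J. Higham. Backward stability of iterations for computing the polar decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 33:460--479, 2012.

\bibitem{Newman} M.~Newman. How to determine the accuracy of the output of a matrix inversion program. \emph{J. Res. Nat. Bur. Standards}, 78B(2), 1974.

\bibitem{NP} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{Penrose} R.~Penrose. A generalized inverse for matrices. \emph{Proc. Cambridge Philos. Soc.}, 51:406--413, 1955.

\bibitem{SW} A.~Smoktunowicz and I.~Wr\'obel. Numerical aspects of computing the Moore--Penrose inverse of full column rank matrices. \emph{BIT}, 52:503--524, 2012.

\bibitem{Stewart} G.~W. Stewart. On the continuity of the generalized inverse. \emph{SIAM J. Appl. Math.}, 17:33--45, 1969.

\bibitem{WKS} B.~Wald\'en, R.~Karlson, and J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. \emph{Numer. Linear Algebra Appl.}, 2:271--286, 1995.

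\bibitem{Wedin} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\bibitem{Xu} X.~Xu. On the perturbation of the Moore--Penrose inverse of a matrix. arXiv:1809.00203, 2018.

\end{thebibliography}

\end{document}
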